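# Formation Games of Reliable Networks under Shortest-First Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reliable network formation game of Meirom, Mannor and Orda, each of $N$ players pays for two disjoint paths to every other player. Their bound on the price of anarchy is $O(c)$, where $c$ is the mean link price, and it assumes that the two paths are chosen optimally. For rare failures, they argue that players will instead take a shortest path first and a disjoint backup second. We analyze the game under this routing. We construct networks that cost $\Omega(c)$ times the optimum, in which every shortest path has a backup, and which are stable however ties between shortest paths are broken. They exist at every failure frequency for suitable $c=\Theta(N)$. They also exist for all large $N$ if failures are sufficiently rare and the link prices are comparable and not too small. In both regimes we prove a matching upper bound for such networks. Finally, suppose that backups are mandatory, failures are sufficiently rare, and ties are broken at random or in the player's favor. Then there are instances with constant link prices whose worst finite-cost equilibrium costs $\Theta(N)$ times the optimum.

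## I. Introduction

The topology of the Internet results from agreements between Autonomous Systems. What a link is worth to its two parties depends on the routes they will use once it exists. A routing procedure therefore affects which network is built, as well as how that network performs.

Network formation games measure the outcome by the price of anarchy, the ratio between the social cost of the worst equilibrium and the optimum. In the bilateral version [4] of the game of Fabrikant et al. [3], this ratio is $\Theta(\sqrt c)$ for link prices $1\le c\le N$ [6]. Meirom, Mannor and Orda [1], [2] considered major and minor players who require two disjoint paths. When the requirement applies to all pairs, they bound the price of anarchy of large networks by $O(c)$.

Their cost function uses the best pair of paths. If both paths have the same weight, this pair can be computed efficiently [7]. If failures are rare, the problem is NP-hard [8]. For that case, [1, Sec. II-A] argues that a player will keep a shortest path and look for a backup that avoids it. It reports that this procedure does very well on both measured and theoretically derived networks. We call it *shortest-first routing*.

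A shortest path need not have any disjoint backup. Such *traps* are well known in survivable routing, where the network is given [9], [10]. In a formation game they have a further consequence. A new link can create a shortest path that is a trap, and a player who would suffer from it refuses the link. Hence a network may contain no trap at all and still be held in a poor state by the traps that its improvements would create.

This effect resembles Braess's paradox [11]. The closest result we know in network formation is due to Kliemann [12], who obtained a linear price of anarchy against an adversary that destroys the most damaging link. His players pay for disconnection and not for distance. Chauhan et al. [13] study expected distances after a random link failure. We are not aware of an earlier analysis of formation under shortest-first routing.

Our contributions are the following.

- We show that under shortest-first routing no bound better than $O(c)$ is possible, whatever the tie-breaking rule (Theorem 5). For suitable $c=\Theta(N)$, this holds at every failure frequency, with or without transfers. For fixed, sufficiently large and comparable link prices, it holds without transfers for all large $N$, provided that failures are sufficiently rare. A finite penalty of twice the higher link price for a missing backup suffices.
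- We prove a matching upper bound in these regimes for trap-free networks that are stable under every tie-breaking rule (Proposition 9).
- We show that for random and for favorable tie-breaking there is no bound in terms of the link prices at all (Theorem 10). This result assumes mandatory node-disjoint backups, sufficiently rare failures and no transfers.

These results do not contradict the bound of [1] for optimal pairs. They determine how much of it carries over to the routing proposed there.

Section II describes the model. Section III treats equilibria that do not depend on tie-breaking, and Section IV treats the two specific rules. Section V concludes.

## II. Model

We use the players of [1] with symmetric reliability requirements ($\tau=1$ there). The sets of *major* and *minor* players are $T_A$ and $T_B$, and $N=|T_A|+|T_B|$. A major player pays $c_A$ per link and has weight $\omega_j=A$ as a destination. A minor player pays $c_B$ per link and has weight $\omega_j=1$. Put $c=(c_A+c_B)/2$ and $W=A|T_A|+|T_B|$. Throughout,
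$$1<c_A\le c_B,\qquad c_A<A/2,\qquad 4\le |T_A|\le |T_B|.$$
The weight of the backup path is $\delta\in[0,1]$, and small $\delta$ represents rare failures. Hop distance is denoted by $d$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Basic model

**Definition 1.** A *geodesic* is a shortest path. A *backup* of a geodesic $P$ is another path with the same ends and no inner node in common with $P$. If there is none, $P$ is a *trap* and its *price* is $\pi(P)=Q$. Otherwise, let $\lambda(P)$ be the total length of $P$ and a shortest backup, and set
$$\pi(P)=\frac{|P|+\delta(\lambda(P)-|P|)}{1+\delta}=\frac{(1-\delta)|P|+\delta\lambda(P)}{1+\delta}.\tag{1}$$

We allow any penalty $Q\in[2c_B,\infty]$, whereas [1] takes $Q\to\infty$. A geodesic has a backup exactly when it lies on a cycle. In that case $|P|\le\pi(P)\le\min\{N,|P|+\delta N\}$. In the *link-disjoint variant*, a backup only has to avoid the links of $P$. A trap in that variant is also a trap in the sense of Definition 1.

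**Definition 2.** A *tie-breaking rule* assigns to each network and each ordered pair $(i,j)$ a probability distribution on the geodesics from $i$ to $j$. Let $f(i,j)$ be the expected price, or $Q$ if there is no path. The cost of a player $i$ of type $\beta\in\{A,B\}$ is
$$C(i)=c_\beta\deg(i)+\sum_{j\ne i}\omega_jf(i,j).$$
A rule is *random* if it gives every geodesic positive probability. It is *favorable* if it always selects a geodesic of least price.

The social cost is $\mathcal S=\sum_iC(i)$, and its minimum over all networks is $\mathcal S_{optimal}$.

**Definition 3.** A network is *(pairwise) stable* [5] if removing any link raises the cost of both its ends, and adding any link raises the cost of at least one of its ends. It is *robust* if none of its geodesics is a trap and it is stable under every tie-breaking rule.

The following estimates hold under every rule.

**Lemma 4.** (a) $\mathcal S_{optimal}\le 3NW+4c_BN$.

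(b) If $f(i,j)\le\Pi$ for all pairs in a network, then its social cost is at most $(\Pi+\min\{c_B,N\})\,\mathcal S_{optimal}$.

*Proof.* (a) Join the major players in a clique and link every minor player to the same two of them. Every price is at most 2. The links cost at most $c_A|T_A|^2+4c_B|T_B|$, and $c_A|T_A|\le W$.

(b) In any network, a player $i$ of type $\beta$ pays at least $\max\{c_\beta,W-\omega_i\}$, and $W-\omega_i\ge N-1$. In the given network it pays at most $c_\beta(N-1)+\Pi(W-\omega_i)$. ∎

### B. Utility transfer

As in [1], monetary transfers let the two ends of a link act on the sum of their costs. A network is *stable with transfers* if adding or removing any link raises this sum. Robustness with transfers is defined accordingly. Transfers are allowed only where we say so.

## III. Static Analysis

### A. Inefficient robust networks

**Theorem 5.** There is a constant $K$ such that the following hold for every $Q\ge2c_B$, under every tie-breaking rule, and for both notions of disjointness.

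A) Let $\delta\in[0,1]$, $|T_B|\ge K$ and $c_B\ge KW$. There is a network that is robust both with and without transfers and has
$$\mathcal S/\mathcal S_{optimal}=\Omega(NW/c_B).$$
For $c_B=KW$ and $W=O(N)$, this ratio is $\Omega(N)=\Omega(c)$.

B) Let $c_A\ge K$, $|T_B|\ge c_B$ and $\delta\le c_A/(KW)$. There is a robust network with
$$\mathcal S/\mathcal S_{optimal}=\Omega(c_A).$$

As in the lower bound of [6], we attach long legs to a core. Without reliability requirements, a leg much longer than $\sqrt c$ invites a shortcut. Our legs have a fast lane and a slow lane. A player who takes a long shortcut reaches some slow-lane nodes by going backwards along the fast lane and then turning around. Such a route occupies both lanes and is a trap.

**The network $G$.** The major players form a clique, and we fix four of them, $g_1,\dots,g_4$. A *leg* of length $L$ consists of the following $9L+6$ minor players.

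- There are two *ports* $a_0,b_0$ and four *feeders* $y_1,\dots,y_4$. Feeder $y_r$ is linked to $g_r$. Feeders $y_1,y_2$ are also linked to $a_0$, and $y_3,y_4$ to $b_0$.
- For $1\le k\le L$ there is a *junction*, a 4-cycle in which each of $p_k,q_k$ is linked to each of $a_k,b_k$.
- A *fast link* joins $a_{k-1}$ to $p_k$. A *slow path* of six links joins $b_{k-1}$ to $q_k$. The neighbor of $b_{k-1}$ on this path is $x_k$.

```
a(k-1) ---------------------------- p(k) ---- a(k)
                                         \  /
                                          ><
                                         /  \
b(k-1) - x(k) - o - o - o - o ----- q(k) ---- b(k)
```
*Fig. 1. Block $k$ and its attachment to $a_{k-1}$ and $b_{k-1}$.*

We form as many legs as possible. Each remaining minor player is a *filler*, linked to $g_1$ and $g_2$.

*Block* $k$ consists of junction $k$ and the five inner nodes of the slow path leading to it. The *chain* of a leg consists of its ports and blocks. Let $O_k$ be the union of blocks $k,\dots,L$. Exactly two links leave $O_k$, namely $p_ka_{k-1}$ and $x_kb_{k-1}$. Let $n(s,t)$ be the number of blocks that contain neither $s$ nor $t$ and whose removal separates them.

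The *level* $\ell(v)$ is $k$ if $v$ is in block $k$, and 0 if $v$ is in no block. The *depth* $h(v)$ is the distance from $v$ to the clique. In block $k$ it lies between $2k+1$ and $2k+4$.

**Lemma 6.** Every geodesic $P$ of $G$, with ends $s$ and $t$, lies on a cycle of length at most $9n(s,t)+O(1)$.

*Proof.* *Step 1: one chain.* Every geodesic between two nodes of a junction stays in that junction. Hence $P$ meets a junction, if at all, in a subpath of at most two links. Call such a two-link path an *inner turn* if it joins $a_k$ to $b_k$, and an *outer turn* if it joins $p_k$ to $q_k$.

If $P$ has an inner turn at $k$, it uses neither of the links that leave the junction at $p_k$ and $q_k$. It therefore stays in junction $k$ and $O_{k+1}$. Similarly, if $P$ has an outer turn at $l$, it avoids $O_{l+1}$.

If $P$ has an inner turn at $L$, it lies on the last 4-cycle and we are done. Otherwise, let $l$ be the index of its outer turn, or $L$ if it has none. Choose an outer turn at $l$ that contains the links of $P$ in that junction. In each earlier junction where $P$ has at most one link, choose a perfect matching that contains that link, if there is one. Join these pieces by the fast links and slow paths.

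If $P$ has an inner turn, we stop at that turn and obtain a cycle containing $P$. If not, we obtain a path $T$ from $a_0$ to $b_0$ that contains all the links of $P$ in this chain. From now on we may assume the latter.

*Step 2: the core.* The path $P$ contains at most two major players, and they are consecutive on it.

Suppose $s$ and $t$ lie in the same leg. If $P$ contains both feeders of a port, it is the two-link path between them, and it lies on a 5-cycle. Otherwise, $P$ lies on the cycle formed by $T$ and $a_0y_rg_rg_{r'}y_{r'}b_0$ for suitable $r\in\{1,2\}$ and $r'\in\{3,4\}$.

Suppose $s$ and $t$ do not lie in the same leg. From each minor end we find a path to a major player outside $P$ that meets $P$ only at that end.

- A filler has two major neighbors, and only one of them is on $P$.
- If the end is a feeder, $P$ goes directly to its major neighbor. The other three players $g_r$ can be reached through the leg, and at most one of them is on $P$.
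- If the end is in a chain, $P$ follows $T$ to one port, say $a_0$, and continues to $g_1$ or $g_2$. Follow $T$ in the other direction to $b_0$. Continue to one of $g_3,g_4$ that is not on $P$.

Links of the clique now complete a backup.

*Step 3: length.* Our cycle meets only the legs of $s$ and $t$, and it has $O(1)$ nodes outside blocks. A path from $a_{k-1}$ to $b_{k-1}$ through $O_k$ has at least nine links, whereas $d(a_{k-1},b_{k-1})\le5$. Thus $P$ avoids $O_k$ if neither end is in $O_k$, and it has $O(1)$ nodes outside $O_k$ if both are. Hence $P$ meets $n(s,t)+O(1)$ blocks.

If the cycle continues past a junction that $P$ avoids, replace the part on the far side from $P$ by a turn in that junction. After these replacements the cycle meets $n(s,t)+O(1)$ blocks, each of which has nine nodes. ∎

In particular, $G$ has no trap, and every price in $G$ is $O(L)$. Next we bound what a deviation can save.

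**Lemma 7.** Let $G'$ be obtained from $G$ by adding or removing the link $uv$, and let $D=d_G(u,v)$. Let $P$ and $P'$ be geodesics from $i$ to $j$ in $G$ and $G'$, respectively, where $P'$ is not a trap.

(a) $\pi(P)-\pi(P')\le\max\{|P|-|P'|,0\}+O(\delta D)$.

(b) If the link is removed and $i$ is a major player, then $\pi(P)\le\pi(P')$.

*Proof.* (a) At most $D+2$ blocks contain $u$ or $v$ or separate them. Consider any other block counted by $n(i,j)$. On each of its sides, its two links still form a cut of $G'$. Two link-disjoint paths from $i$ to $j$ must use all four links, so together they visit all nine nodes of the block. Hence
$$\lambda(P')\ge9\,(n(i,j)-D-2).$$
The claim follows from Lemma 6 and (1).

(b) We show that $\lambda(P)$ is at most the total length of any two link-disjoint paths from $i$ to $j$ in $G$. The claim then follows from (1), since $|P'|\ge|P|$. If $j$ is major, then $\lambda(P)=3$, which is the least possible value.

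Let $j$ be in block $k$. Two link-disjoint paths must join $i$ to both ports. They spend at least nine links on entering and crossing each earlier block. They spend at least nine more on joining $a_{k-1}$ and $b_{k-1}$ through $j$. Their total length is therefore at least $9k+d(i,a_0)+d(i,b_0)$. A cycle containing $P$ attains this value: take $T$ with its outer turn at $k$, and note that geodesics from $i$ to the two ports meet only at $i$.

Finally, let $j$ be a filler, a feeder or a port. It lies on a unique shortest cycle $Z$, a triangle or a pentagon, and $Z$ contains one clique link. If $i\in Z$, then $P$ lies on $Z$. Otherwise, $P$ lies on the cycle of length $|Z|+1$ obtained by replacing that clique link with a path through $i$. Any two link-disjoint paths from $i$ to $j$ contain a cycle through $j$. Their total length is thus at least $|Z|$, and at least $|Z|+1$ if $i\notin Z$. ∎

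The count in (a) also shows that, on $G$ itself, shortest-first routing is within an additive $O(\delta)$ of the best pair of paths for every pair of players. Its weakness appears only when $G$ is changed.

**Lemma 8.** (a) If a link $uv$ outside the clique is removed, every geodesic between $u$ and $v$ is a trap.

(b) There is a constant $D_0$ with the following property. Suppose $h(u)\le h(v)$ and $D=d_G(u,v)\ge D_0$. Then in $G+uv$ there are at least $D/20$ destinations to which every geodesic from $u$ is a trap.

Both statements hold for both notions of disjointness.

*Proof.* (a) If $uv$ is in no junction, it belongs to a cut of two links. After its removal, a bridge separates $u$ from $v$. If $uv$ is in a junction, the other three links of that junction form the only geodesic from $u$ to $v$ after the removal. They also form a cut between $u$ and $v$.

(b) We have $D\le h(u)+h(v)+1\le4\ell(v)+O(1)$. Also, two nodes of the same leg, at levels $\ell$ and $\ell'$, are within distance $2|\ell-\ell'|+O(1)$. So if $u$ is in the leg of $v$, then $\ell(v)-\ell(u)\ge D/2-O(1)$.

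Consider, in the leg of $v$, any $k$ with $1\le\ell(v)-k\le D/10$. If $D_0$ is large enough, there are at least $D/20$ such indices, and each satisfies
$$k\ge2,\qquad u\notin O_k,\qquad d_G(v,x_k)\le D/3.$$
Consequently,
$$1+d_G(v,x_k)<D-d_G(v,x_k)\le d_G(u,x_k).$$
Every geodesic from $u$ to $x_k$ in $G+uv$ therefore consists of $uv$ followed by a geodesic $R$ of $G$ from $v$ to $x_k$.

The path $R$ passes through $a_k$ or $b_k$. From either node, the route through $p_k,a_{k-1},p_{k-1},b_{k-1}$ reaches $x_k$ in five steps. Arriving along the slow path from $q_k$ takes at least six. So $R$ ends with the link $b_{k-1}x_k$, and it must have left $O_k$ earlier by the link $p_ka_{k-1}$.

The geodesic from $u$ thus uses all three links that leave $O_k$ in $G+uv$. Since $u\notin O_k$ and $x_k\in O_k$, it has no backup. ∎

*Proof of Theorem 5.* Let $K_0\ge10$ be a sufficiently large constant, and put $K=60K_0$. In case A take $L=\lfloor(|T_B|-6)/9\rfloor$. In case B take $L=\lfloor c_A/(2K_0)\rfloor$, so that $c_A\ge K_0(L+\delta W)$. In both cases there is at least one leg, $L\ge30$, and
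$$c_B\ge K_0(L+\delta W).$$
Every price in $G$ is therefore at most $c_B/2$. A destination to which all geodesics become traps adds at least $Q-c_B/2\ge3c_B/2$ to a player's cost.

*Removing a link.* Suppose the link is outside the clique. By Lemma 8(a), each end pays at least $3c_B/2$ more for reaching the other end. By Lemma 7(a), it saves at most $c_B+O(\delta W)<3c_B/2$.

Suppose the link is in the clique. The price between its ends rises from $(1+2\delta)/(1+\delta)$ to at least 2. This costs each end at least $A/(1+\delta)>c_A$. By Lemma 7(b), none of its other prices falls.

*Adding a link $uv$.* Let $h(u)\le h(v)$ and $D=d_G(u,v)$. Then $v$ is a minor player. For every major player $g$,
$$d_G(u,g)\le h(u)+1\le1+d_G(v,g).$$
Hence $u$ gets closer only to nodes in the leg of $v$, or only to $v$ if $v$ is a filler. No distance falls by more than $D$. By Lemma 7(a), the routing savings of $u$ are $O(D(L+\delta W))$, and those of $v$ are $O(DW)$.

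If $D\ge D_0$, Lemma 8(b) adds at least $Dc_B/20$ to the cost of $u$. This exceeds the savings of $u$, and in case A it exceeds the savings of both ends together.

If $D<D_0$, then in case B the savings of $u$ are less than $c_A$. In case A the joint savings are less than $c_B$, which is what $v$ pays for the link.

These estimates hold for all choices of geodesics, so $G$ is robust as claimed.

*Social cost.* At least half of the minor players lie in legs, so $\Omega(N)$ players have level above $2L/3$. Each of them is at distance $\Omega(L)$ from all nodes of level at most $L/3$, and those nodes have total weight at least $W/4$. Thus $\mathcal S=\Omega(LNW)$.

In case A, $L=\Theta(N)$, and Lemma 4(a) gives $\mathcal S_{optimal}=O(c_BN)$. In case B, $L=\Theta(c_A)$ and $c_B\le W$, so $\mathcal S_{optimal}=O(NW)$. ∎

### B. A matching upper bound

The construction prevents long shortcuts. A shortcut that saves a single hop cannot be made harmful under every rule, and this limits the length of the legs.

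**Proposition 9.** Every robust network, with or without transfers, has diameter at most $4c_B+1$. Under every rule, its social cost is
$$O(\min\{c+\delta N,\;N\})\cdot\mathcal S_{optimal}.$$

*Proof.* Let $G$ be robust. Use the rule that selects a most expensive geodesic in $G$ and a cheapest geodesic in every other network. Let $v_0v_1\dots v_D$ be a geodesic with $D\ge2$, and put $m=\lfloor D/2\rfloor$. Add the link between $u=v_{m-1}$ and $v=v_{m+1}$.

If the distance from $u$ to a destination is unchanged, the old geodesics and their backups remain available. If it falls, some old geodesic starts with $u\,v_m\,v$. Skipping $v_m$ gives a geodesic of the new network that retains the old backup. Its price is lower by at least $1/(1+\delta)\ge1/2$.

Thus no price paid by $u$ rises, and at least $m$ of them fall by $1/2$ or more. The same holds for $v$. Stability forces $m/2\le c_B$, so $D\le4c_B+1$. Every price in $G$ is now at most $\min\{N,\,4c_B+1+\delta N\}$, and Lemma 4(b) applies. ∎

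Hence the worst robust network costs $\Theta(N)$ times the optimum in Theorem 5A with $c_B=KW$. It costs $\Theta(c)$ times the optimum in Theorem 5B whenever $c_B=O(c_A)$.

## IV. Random and Favorable Tie-Breaking

Proposition 9 concerns networks that are stable under all rules at once. We now fix a rule. A random rule models the spreading of traffic over equal-length paths. A favorable rule lets the player choose whichever shortest path suits it best. In both cases, the price of anarchy can grow without bound while the link prices stay fixed.

**Theorem 10.** There is a constant $K$ such that the following hold for node-disjoint backups, $Q=\infty$, $c_A\ge K$ and $\delta\le1/(NW)$.

A) Under a random rule, if $|T_B|\ge Kc_B$, there is a stable network of finite cost with $\mathcal S/\mathcal S_{optimal}=\Omega(N/c_B)$.

B) Under a favorable rule, let $c_B\ge Kc_A$. For all integers $L\ge2$ and $m\ge c_B+2$, there is a stable network of finite cost with $|T_A|=3L$, $|T_B|=\Theta(mL)$ and $\mathcal S/\mathcal S_{optimal}=\Omega(L)$. For $m=\lceil c_B\rceil+2$, this ratio is $\Omega(N/c_B)$.

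By Lemma 4(b), no network of finite cost is worse than the optimum by a factor of more than $2N$. For fixed link prices, both ratios $\Omega(N/c_B)$ therefore have the largest possible order. Part B also shows that the major players need not form a clique, even though $c_A<A/2$.

Both networks are rows of layers. To each layer we attach structures that create a trap for any outside player who uses a new link to get closer to that layer.

**Combs.** A *comb* is attached to two adjacent nodes, its *hubs*. It has a *spine* path $s_1s_2\dots$ and *teeth* $z_1,z_2,\dots$. Tooth $z_r$ is linked to $s_r$ and to exactly one hub, which *owns* $z_r$ and $s_r$. The spine and the teeth form a tree of maximum degree three.

The *direct path* of $z_r$ or $s_r$ leads to its owner through $z_r$. Its length, 1 or 2, is the *height* of the node. The other hub is exactly one hop farther away. Hubs have height 0.

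Since $\delta\le1/(NW)$, a finite cost exceeds the cost computed from distances alone by at least 0 and at most 1. It therefore suffices to show that the relevant player either incurs infinite cost, or loses more than 1 when prices are replaced by distances.

*Proof of A.* Take hubs $a_k,b_k$ for $0\le k\le L$. Link $a_k$ to $b_k$, and link both to $a_{k+1}$ and $b_{k+1}$ when $k<L$. Attach to each pair a comb with $2\lceil c_B\rceil+4$ teeth, owned alternately by the two hubs. Let $X_k$ consist of the $k$-th pair and its comb.

The hubs $a_0,b_0$ are major players, and all major players form a clique. All other nodes of the sets $X_k$ are minor players. We take $L$ as large as possible, so $L=\Theta(N/c_B)$. The remaining minor players are fillers, linked to $a_0$ and $b_0$. Nodes outside all the sets $X_k$ are assigned to layer 0. Note that every node outside $X_k$ is equidistant from $a_k$ and $b_k$.

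*No geodesic $P$ is a trap.* The network has no bridge, so we may assume $|P|\ge2$. It then suffices to connect the ends of $P$ while avoiding its inner nodes.

Suppose no $X_k$ contains both ends. Then $P$ contains at most one hub of each layer, and it leaves any end that lies in a comb by the direct path. Such an end reaches the other hub through a neighboring spine node and its tooth. Any other end is adjacent to an unused hub of its layer. Unused hubs of consecutive layers are adjacent, so $P$ has a backup.

Suppose both ends lie in $X_k$. Then so does $P$, and there are three cases.

1. $P$ contains no hub. Extend it at both ends to teeth, and close a cycle through the hubs.
2. $P$ contains both hubs. Its two parts in the comb are then direct paths. If an end is a hub, extend $P$ there by a tooth. All inner nodes are now hubs or teeth, so the tree path between the ends closes a cycle.
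3. $P$ contains one hub, say $a_k$. Each part of $P$ between a comb node and $a_k$ is direct, or has the form $s_rs_{r\pm1}z_{r\pm1}a_k$ with $s_r$ owned by $b_k$. So no inner node of $P$ is owned by $b_k$. Moreover, if an end is a tooth $z_r$, then $s_r$ is not an inner node. Hence both ends reach $b_k$ without using inner nodes of $P$.

*Removing a link.*

- A link at a tooth or a filler: that node is left with degree one, so both ends incur infinite cost.
- A spine link: the five-link path between its ends, through their teeth and both hubs, becomes a geodesic. The hubs now separate its ends, so it is a trap.
- A link between layers, say $ua_k$: for a tooth $z$ of $a_k$, the path $u\,b_k\,a_k\,z$ becomes a geodesic, and it is a trap. The same argument applies to the other end.
- A link $a_kb_k$: each hub gets farther from at least $c_B+2$ teeth.
- Any other clique link: each end loses at least $A>c_A+1$.

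*Adding a link $uw$.* If neither end is in any $X_k$, then one end is a filler, and the other end saves only one hop. So let $w\in X_k$ have height $e$. By symmetry, assume that $w$ is $a_k$ or is owned by $a_k$. If $u\in X_k$ as well, name the ends so that the height of $u$ is at most $e$.

Suppose $u\notin X_k$ and $d(u,a_k)\ge e+2$. Choose a tooth $z$ of $b_k$ that is, if $w$ is in the comb, at tree distance at least 4 from $w$. Then $d(w,z)=e+2$ and $d(u,z)\ge e+3$. So the path $u\,w\dots a_k\,b_k\,z$ is a geodesic of the new network. It is a trap, because $\{w,a_k,b_k\}$ separates $u$ from $z$. A random rule selects it with positive probability, so $u$ refuses the link.

In all other cases, $u$ is already within distance $e+1\le3$ of both hubs, and the link brings it no closer to them. A shortened path from $u$ must therefore start with $uw$ and stay in the tree of the comb. It has at most four links, since every node of the comb was within distance 5 of $u$. Thus $u$ saves $O(1)<c_A-1$ in total, and it refuses the link.

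*Social cost.* The last third of the layers contains $\Omega(N)$ players. They are at distance $\Omega(L)$ from the first third, which has weight $\Omega(W)$. Lemma 4(a) gives the ratio $\Omega(L)$. ∎

Under a favorable rule, a player is deterred only if *all* its geodesics to some destination become traps. To arrange this, we place one hub of each comb off the main routes.

*Proof of B.* Arrange the major players in $L$ triangles, with all links between consecutive triangles. Give each major player $v$ a minor *deputy* $\sigma_v$, linked to the three members of the triangle of $v$. Put $m'=\lceil c_A\rceil+2$. Attach a comb to $\sigma_v$ and $v$ whose first $m'$ teeth are owned by $\sigma_v$ and whose remaining $m$ teeth are owned by $v$.

Let $Y_v$ consist of $v$, $\sigma_v$ and this comb. A *layer* is the union of the three sets $Y_v$ of a triangle. Geodesics between nodes of $Y_v$ stay in $Y_v$.

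*Every pair has a geodesic with a backup.* The network has no bridge, so adjacent pairs have backups. Two nonadjacent nodes of a comb are joined by their tree path. They are also joined by their direct paths, together with the link between the hubs if their owners differ. These two routes are disjoint, and one of them is a geodesic.

For the remaining pairs, note that the direct path of a comb node begins a geodesic to every destination outside the comb. A second, disjoint path leads through the tree to the other hub. This settles the pairs that consist of a comb node and one of its hubs.

For ends in different sets $Y_v$ and $Y_{v'}$, it now suffices to show the following. Any hub of $Y_v$ and any hub of $Y_{v'}$ are joined by a geodesic that is disjoint from some path between the other two hubs, with both paths outside the combs.

- If $v,v',v''$ form a triangle of one layer, use the paths $vv'$ and $\sigma_vv''\sigma_{v'}$, or the paths $v\sigma_{v'}$ and $\sigma_vv'$. All four are geodesics.
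- If the layers differ, let each deputy step to a major player of its layer other than its own. Then continue with two disjoint paths across the layers. Both are geodesics, and either pairing of their ends is possible.

*Removing a link.* After a link at a comb node is removed, its ends are not joined by two disjoint paths. For a spine link, this is because one of the two parts of the comb is then attached to a single hub.

If a link between a deputy and a major player is removed, the major player gets farther from $m'\ge c_A+2$ teeth. The deputy gets farther from $m\ge c_B+2$ teeth. If a link between major players is removed, each loses at least $A>c_A+1$.

*A destination for each entry point.* We claim that every $w\in Y_v$ has a tooth $z(w)\ne w$ in $Y_v$ with the following property: on every geodesic from $w$ to $z(w)$, the nodes other than $z(w)$ separate $z(w)$ from the outside of $Y_v$.

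Suppose $w$ is $\sigma_v$ or is owned by $\sigma_v$. If $w\ne s_{m'}$, take the last tooth. Every geodesic from $w$ to it contains both hubs. If $w=s_{m'}$, take $z_1$. The only geodesic is $w\,z_{m'}\,\sigma_v\,z_1$, and $\{w,\sigma_v\}$ is the required separator. The remaining nodes are handled symmetrically, by reading the comb from its other end.

*Adding a link $uw$, where $w\in Y_v$.* We use two observations.

(i) Suppose $u$ lies in another layer and gets closer to some major player. Before the addition, $u$ is at the same distance $r$ from all three major players of the layer of $w$. Among these, $v$ is a nearest one to $w$. Hence $1+d(w,v)<r$. Since $d(u,\sigma_v)=r+1$, we obtain
$$1+d(w,z(w))<r+d(v,z(w))=d(u,z(w)).$$
Every new geodesic from $u$ to $z(w)$ therefore starts with $uw$. By the claim it is a trap, and $u$ refuses the link.

(ii) Suppose $u$ gets closer to no major player. Then $d(u,v)\le1+d(w,v)\le4$, so all of $Y_v$ was within distance 7 of $u$. A shortened path has at most six links, and after $uw$ it stays in $Y_v\setminus\{v\}$. Such paths reach $O(m')$ nodes, so $u$ saves $O(m')<c_B-1$. If $u$ is a major player in the layer of $w$, it is already adjacent to $\sigma_v$. Shortened paths then avoid $\sigma_v$ as well, and $u$ saves only $O(1)<c_A-1$.

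If both ends are major players, they lie in different layers and (i) applies. If the ends lie in different layers and one is minor, call that one $u$. It refuses by (i) or (ii). If both ends lie in the same layer, let $u$ be an end nearest to the triangle of that layer. It gets closer to no major player, and it refuses by (ii).

*Social cost.* The $L$ layers have equal size and weight, so $\mathcal S=\Omega(LNW)$. Since $c_B\le W$, Lemma 4(a) gives the ratio $\Omega(L)$. ∎

## V. Conclusions

Shortest-first routing can be almost optimal on an equilibrium network and still be the reason that this network is inefficient. Checking the procedure on existing topologies does not reveal this loss, because the traps arise only with links that the players refuse.

For robust networks, a price of anarchy linear in the link price is the exact answer in the two regimes described after Proposition 9. Under random or favorable tie-breaking, with mandatory backups and sufficiently rare failures, the price of anarchy can be linear in the number of players at constant link prices.

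Several questions remain. Our lower bounds at fixed prices let $\delta$ decrease as the network grows. What happens when $\delta>0$ and the prices are all fixed and $N\to\infty$? Our networks admit no improving single-link move, but we have not shown that the arrival dynamics of [1] reach them. Do they, and do moves that change several links at once restore efficiency?

## References

[1] E. A. Meirom, S. Mannor and A. Orda, "Formation games of reliable networks," *IEEE INFOCOM*, 2015. arXiv:1412.8501.

[2] E. A. Meirom, S. Mannor and A. Orda, "Strategic formation of heterogeneous networks," arXiv:1604.08179, 2016.

[3] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou and S. Shenker, "On a network creation game," *PODC*, 2003.

[4] J. Corbo and D. Parkes, "The price of selfish behavior in bilateral network formation," *PODC*, 2005.

[5] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *J. Economic Theory*, vol. 71, 1996.

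[6] E. D. Demaine, M. Hajiaghayi, H. Mahini and M. Zadimoghaddam, "The price of anarchy in network creation games," *ACM Trans. Algorithms*, vol. 8, 2012.

[7] J. W. Suurballe, "Disjoint paths in a network," *Networks*, vol. 4, 1974.

[8] D. Xu, Y. Chen, Y. Xiong, C. Qiao and X. He, "On the complexity of and algorithms for finding the shortest path with a disjoint counterpart," *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[9] D. A. Dunn, W. D. Grover and M. H. MacGregor, "Comparison of k-shortest paths and maximum flow routing for network facility restoration," *IEEE J. Selected Areas in Communications*, vol. 12, 1994.

[10] D. Xu, Y. Xiong, C. Qiao and G. Li, "Trap avoidance and protection schemes in networks with shared risk link groups," *J. Lightwave Technology*, vol. 21, 2003.

[11] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

[12] L. Kliemann, "The price of anarchy in bilateral network formation in an adversary model," arXiv:1308.1832, 2013.

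[13] A. Chauhan, P. Lenzner, A. Melnichenko and M. Münn, "On selfish creation of robust networks," arXiv:1607.02071, 2016.
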